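# Linear Bayes rules versus one nonlinear rule for mixture normal priors: each variance component costs at most two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the mean $\theta$ of $X\sim N_p(\theta,I)$ under squared error loss. The prior is a zero mean normal distribution whose covariance matrix is known only to lie in a convex set of dimension $k$, or a mixture of such distributions. It is shown that the posterior mean under the uniform hyperprior (taken as a limit when the posterior is improper) has Bayes risk within $2k$ of that of the linear rule which uses the true covariance matrix. There are no conditions on $p$, on eigenvalues, or on commutativity. The constant is optimal: for every model with $k$ linearly independent variance components, the minimax regret tends to $2k$ under replication. It follows that one rule is Γ-minimax to within $2k$ for all classes of mixing distributions at once. For finite unions of convex sets, a second rule has a regret bound free of $p$. With $s$ active components among $q$ arbitrary ones, this bound has the order $s\log(eq/s)$. Examples show that neither normality nor convexity can be dropped from the bound $2k$.

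**Key Words:** Γ-minimax, mixture of normals, variance components, empirical Bayes regret, uniform hyperprior, Fisher information.

**AMS subject classification:** 62C20, 62C12, 62C10.

## 1 Introduction

A statistician who knows the covariance matrix of a normal prior uses a linear rule. Usually only the form of that matrix is known. One may then guard against the worst case with a fixed linear rule, or let a nonlinear rule learn the matrix from the data. To compare the two courses, we need to know what the learning costs.

Consider the model

$$X\mid\theta\sim N_p(\theta,I),\qquad \theta\mid\tau\sim N_p(0,\Sigma_\tau),\qquad \tau\sim G, \tag{1}$$

where $G$ is a distribution on a convex set $T\subset\mathbb R^k$ with nonempty interior, and

$$\Sigma_\tau=\Psi_0+\tau_1\Psi_1+\dots+\tau_k\Psi_k .$$

The $\Psi_j$ are known symmetric matrices. We require only that $\Sigma_\tau$ be nonnegative definite on $T$. The usual *variance component model* has $\Psi_0=0$, $\Psi_j\succeq0$ and $T=[0,\infty)^k$.

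Write $r(\pi,\delta)$ for the Bayes risk of $\delta$ under squared error loss, $\phi_V$ for the $N_p(0,V)$ density, $\|y\|_V^2=y'Vy$, and $V_\tau=I+\Sigma_\tau$. For the prior $N_p(0,\Sigma)$, the Bayes rule and its risk are

$$\delta_\Sigma(x)=x-(I+\Sigma)^{-1}x,\qquad b(\Sigma)=p-\operatorname{tr}(I+\Sigma)^{-1}.$$

The *regret* of any other rule is

$$\operatorname{Reg}(\Sigma,\delta)=r(N_p(0,\Sigma),\delta)-b(\Sigma)=E_\Sigma\|\delta(X)-\delta_\Sigma(X)\|^2, \tag{2}$$

where $E_\Sigma$ refers to $X\sim N_p(0,I+\Sigma)$. When $\Sigma=\Sigma_\tau$ we write $\delta_\tau$ and $E_\tau$.

A family $\mathcal G$ of distributions $G$ induces a class $\Gamma$ of priors. Let $r_\Gamma=\inf_\delta\sup_{\pi\in\Gamma}r(\pi,\delta)$, let $r_L$ be the same quantity for linear rules, and put $\rho=r_L/r_\Gamma$. For $\Sigma_\tau=\tau\Psi$, Vidakovic and DasGupta (1991) used the convexity of Fisher information to obtain

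$$r_\Gamma\ge r_0:=\sup_{G\in\mathcal G}E_G\,b(\Sigma_\tau),\qquad \rho\le\rho^\star:=r_L/r_0. \tag{3}$$

The number $r_0$ is the risk of a statistician who is told $\tau$. Thus (3) can show that a linear rule is good. It cannot show that a linear rule is poor, unless we know how much is lost by not being told $\tau$.

We prove that the loss is at most $2k$ in every model (1), and that this bound is achieved by

$$\delta^U(x)=x+\nabla\log m(x),\qquad m(x)=\int_T\phi_{V_\tau}(x)\,d\tau, \tag{4}$$

the posterior mean under the uniform hyperprior. If the integral diverges, $\delta^U$ is defined by a limit, as in Section 2.2.

Exact regrets are classical in balanced models. For $\Sigma_\tau=\tau I$, the rule of James and Stein (1961) has regret $2/(1+\tau)$ (Efron and Morris (1973)), and Efron and Morris (1972) gave the matrix analogue. For unbalanced models there are approximations and asymptotic expansions (Kackar and Harville (1984), Prasad and Rao (1990), Das, Jiang and Rao (2004)). There are also asymptotic optimality theorems under conditions on the design (Xie, Kou and Brown (2012), Brown, Mukherjee and Weinstein (2018)). Morris and Lysy (2012) advocate the uniform hyperprior and stress the difficulty of evaluating it when variances are unequal.

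The closest finite sample result that we know is due to Bellec and Yang (2020). For ordered linear smoothers, they construct an aggregate whose risk at each $\theta$ is within an unspecified absolute constant of the best in the family. This covers $\Sigma_\tau=\tau\Psi$. With two or more components the rules $\delta_\tau$ are in general neither ordered nor commuting, and general aggregation bounds (Bellec (2018)) pay the logarithm of the size of a grid. Example 4.4 shows that a bound free of $p$ and valid at each $\theta$ is then impossible.

Our argument is related to that of Hartigan (2004), who proved that the uniform prior on a convex set of *means* gives a rule whose risk on that set is at most that of $X$. Here the convex set consists of covariance matrices, and the heat equation takes the place of translation invariance.

Section 2 derives a differential inequality for $m$. Section 3 contains the main result and Section 4 gives examples. Section 5 treats unions of convex sets.

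## 2 Preliminaries

### 2.1 A Differential Inequality

The following lemma needs only that $V_\tau$ be affine in $\tau$ and positive definite on $T$. For a weight function $g\ge0$ and a point $t\in T$, put

$$m(x)=\int_T\phi_{V_\tau}(x)g(\tau)\,d\tau,\qquad u=-\nabla\log m,\qquad w(x)=V_t\,u(x)-x .$$

**Lemma 2.1** *(i) If $T$ is compact and $g\equiv1$, then for all $x$*

$$u'w-\operatorname{div}w\le 2k. \tag{5}$$

*(ii) If $g$ is a smooth density with compact support in the interior of $T$, then*

$$u'w-\operatorname{div}w=2k+\frac2{m(x)}\int_T(\tau-t)'\nabla g(\tau)\,\phi_{V_\tau}(x)\,d\tau. \tag{6}$$

**Proof:** Write $\phi=\phi_{V_\tau}(x)$. The heat equation for the normal density gives

$$2(t-\tau)'\nabla_\tau\phi=\operatorname{tr}\{(V_t-V_\tau)\nabla_x^2\phi\}.$$

Taking the divergence of $V_\tau\nabla_x\phi=-x\phi$ gives $\operatorname{tr}(V_\tau\nabla^2_x\phi)=-x'\nabla_x\phi-p\phi$. Therefore

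$$2(t-\tau)'\nabla_\tau\phi=\operatorname{tr}(V_t\nabla_x^2\phi)+x'\nabla_x\phi+p\phi .$$

The operator on the right does not involve $\tau$, so we may integrate against $g$ and replace $\phi$ by $m$ there. If $Du$ is the Jacobian matrix of $u$, then $\nabla^2m/m=uu'-Du$. Hence

$$\frac2m\int_T(t-\tau)'\nabla_\tau\phi\;g\,d\tau=u'V_tu-\operatorname{tr}(V_tDu)-x'u+p=u'w-\operatorname{div}w. \tag{7}$$

Integration by parts in $\tau$ gives (ii).

For (i), note that by convexity the map $\tau\mapsto\tau+\epsilon(t-\tau)$ sends $T$ into itself for $0\le\epsilon<1$. Its Jacobian is $(1-\epsilon)^k$, so

$$\int_T\phi_{V_{\tau+\epsilon(t-\tau)}}(x)\,d\tau\le(1-\epsilon)^{-k}m(x).$$

Equality holds at $\epsilon=0$. Comparing right derivatives there gives $\int_T(t-\tau)'\nabla_\tau\phi\,d\tau\le km$, and (5) follows from (7). □

### 2.2 The Uniform Rule

We return to model (1), where $V_\tau\succeq I$. Let $T_1\subset T_2\subset\cdots$ be compact convex sets with nonempty interiors, whose union is the interior of $T$. Let $x-u_n(x)$ be the rule (4) for $T_n$. In terms of the corresponding posterior distribution of $\tau$,

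$$u_n(x)=E(V_\tau^{-1}\mid x)\,x,\qquad Du_n(x)=E(V_\tau^{-1}\mid x)-\operatorname{Cov}(V_\tau^{-1}x\mid x).$$

Consequently

$$\|u_n(x)\|\le\|x\|,\qquad\|Du_n(x)\|_{\rm op}\le1+\|x\|^2. \tag{8}$$

By the Arzelà–Ascoli theorem, a subsequence of these rules converges locally uniformly. We denote any such limit by $\delta^U$.

The integral in (4) is finite exactly when $\int_T(\det V_\tau)^{-1/2}d\tau<\infty$. In that case dominated convergence shows that the whole sequence converges to the rule (4).

## 3 Main Result

Assume model (1). The *$N$-fold replicated model* consists of $N$ pairs $(\theta_i,X_i)$ which are independent given a common $\tau$, with the losses added. It is again of the form (1), with matrices $I_N\otimes\Sigma_\tau$ and the same $k$.

**Theorem 3.1:**

*(a) For every $\theta\in\mathbb R^p$ and every $\tau\in T$,*

$$E^{X|\theta}\,(\delta^U-\theta)'V_\tau(\delta^U-\delta_\tau)\le2k. \tag{9}$$

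*(b) For every $\tau\in T$,*

$$\operatorname{Reg}(\Sigma_\tau,\delta^U)\le E_\tau\|\delta^U-\delta_\tau\|^2_{V_\tau}\le2k. \tag{10}$$

*(c) Suppose that $\Psi_1,\dots,\Psi_k$ are linearly independent and that $\inf_T\|\Sigma_\tau\|_{\rm op}=0$. (The second condition holds in every variance component model.) Then*

$$\lim_{N\to\infty}\ \inf_\delta\ \sup_{\tau\in T}\operatorname{Reg}(I_N\otimes\Sigma_\tau,\delta)=2k .$$

**Proof:** **(a) Bound at fixed $\theta$**

Let $t$ be an interior point of $T$, and take $n$ so large that $t\in T_n$. Put $\delta(x)=x-u_n(x)$. Then $w=V_tu_n-x=V_t(\delta_t-\delta)$. By (8) we may use the identity of Stein (1981),

$$E^{X|\theta}\operatorname{div}w(X)=E^{X|\theta}(X-\theta)'w(X).$$

So (5) gives

$$2k\ge E^{X|\theta}(u_n-X+\theta)'w=E^{X|\theta}(\theta-\delta)'V_t(\delta_t-\delta).$$

Let $n\to\infty$ along the subsequence that defines $\delta^U$. By (8) and dominated convergence, (9) holds at interior points of $T$. Its left side is continuous in $\tau$, so it holds on all of $T$.

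**(b) Bound on the regret**

Integrate (9) with respect to $\theta\sim N_p(0,\Sigma_\tau)$. Under this prior $E(\theta\mid X)=\delta_\tau(X)$, so the left side becomes $E_\tau\|\delta^U-\delta_\tau\|_{V_\tau}^2$. The first inequality in (10) follows from (2) and $V_\tau\succeq I$.

**(c) Optimality of the constant**

By (b), the minimax regret is at most $2k$ for every $N$. Fix $\epsilon>0$. Choose a density $g=\psi^2$, where $\psi$ is smooth with compact support in the interior of $T$, and $\|\Sigma_\tau\|_{\rm op}\le\epsilon$ on that support. The score $s=\nabla g/g$ satisfies $E\|s(\tau)\|^2\le4\int\|\nabla\psi\|^2<\infty$.

Work in the replicated model, and let $\delta^g$ be the Bayes rule for the hyperprior $g$. Repeating (a) and (b) with (6) in place of (5), we get

$$E_t\|\delta^g-\delta_t\|_{V_t}^2=2k+2E_t\,E\{(\tau-t)'s(\tau)\mid X\}.$$

Average over $t\sim g$, and put $\bar\tau=E(\tau\mid X)$. This gives

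$$E\|\delta^g-\delta_\tau\|^2_{V_\tau}=2k+2E(\tau-\bar\tau)'s(\tau)\ge2k-2\{E\|\tau-\bar\tau\|^2\,E\|s(\tau)\|^2\}^{1/2}. \tag{11}$$

By linear independence there are symmetric matrices $B_j$ with $\operatorname{tr}(B_j\Psi_l)=\mathbf 1(j=l)$ for $1\le j,l\le k$. The estimator

$$\hat\tau_j=N^{-1}\sum_{i=1}^NX_i'B_jX_i-\operatorname{tr}B_j(I+\Psi_0)$$

is unbiased for $\tau_j$. Its variance is $O(1/N)$, uniformly on the support of $g$. Hence $E\|\tau-\bar\tau\|^2\to0$, and the right side of (11) tends to $2k$.

Since $\delta^g$ minimizes the average regret, every rule $\delta$ satisfies

$$\sup_\tau\operatorname{Reg}(I_N\otimes\Sigma_\tau,\delta)\ge E\|\delta^g-\delta_\tau\|^2\ge(1+\epsilon)^{-1}E\|\delta^g-\delta_\tau\|_{V_\tau}^2 .$$

Take the infimum over $\delta$, let $N\to\infty$, and then let $\epsilon\to0$. □

**Corollary 3.1:** *In model (1), for every nonempty family $\mathcal G$ of distributions on $T$,*

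$$r_0\le r_\Gamma\le\sup_{\pi\in\Gamma}r(\pi,\delta^U)\le r_0+2k. \tag{12}$$

*If $r_0>0$, then*

$$\frac1{\rho^\star}\le\frac1\rho\le\frac1{\rho^\star}+\frac{2k}{r_L}. \tag{13}$$

**Proof:** If $G$ induces $\pi$, then $r(\pi,\delta)=E_Gb(\Sigma_\tau)+E_G\operatorname{Reg}(\Sigma_\tau,\delta)$. The last term is nonnegative for every $\delta$, and it is at most $2k$ for $\delta^U$. This proves (12). Division by $r_L$ gives (13). □

**Remark 3.1:** The rule $\delta^U$ does not depend on $\mathcal G$. Thus, to within $2k$, there is no need to specify $\mathcal G$ or to find a least favorable prior. Also, the gain $r_L-r_\Gamma$ from nonlinear rules always lies between $r_L-r_0-2k$ and $r_L-r_0$.

**Remark 3.2:** Let $\mathcal I(f)=\int\|\nabla f\|^2/f$. By the identity of Brown (1971), the Bayes risk of a prior with marginal density $f$ is $p-\mathcal I(f)$. For a single $G$, (12) therefore becomes

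$$\int\mathcal I(\phi_{V_\tau})\,dG-2k\ \le\ \mathcal I\Big(\int\phi_{V_\tau}\,dG\Big)\ \le\ \int\mathcal I(\phi_{V_\tau})\,dG .$$

The right inequality is the convexity used by Vidakovic and DasGupta (1991); see also Eskenazis and Gavalakis (2023). The left inequality reverses it, with an error that depends on neither $p$ nor $G$.

**Remark 3.3:** The weight in (10) covers all quadratic losses at once. Under the loss $\|\delta-\theta\|_Q^2$ with $Q\succeq0$, the rule $\delta_\tau$ improves on $X$ by $\operatorname{tr}(QV_\tau^{-1})$ in Bayes risk. By (10), $\delta^U$ gives up at most $2k\,\lambda_{\max}(QV_\tau^{-1})$ of this improvement. A known nonsingular sampling covariance matrix is handled by rescaling.

**Remark 3.4:** Part (a) assumes nothing about the origin of $\theta$. It is equivalent to the oracle inequality

$$E^{X|\theta}\|\delta^U-\theta\|^2_{V_\tau}+E^{X|\theta}\|\delta^U-\delta_\tau\|_{V_\tau}^2\le E^{X|\theta}\|\delta_\tau-\theta\|_{V_\tau}^2+4k,$$

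valid for all $\theta$ and all $\tau\in T$.

## 4 Examples

**Example 4.1:** *Balanced and unbalanced designs.* For $\Sigma_\tau=\tau I$ and $p\ge3$, the James–Stein rule has $u=(p-2)x/\|x\|^2$. It satisfies (5) with equality for $x\ne0$.

Next let $\theta$ consist of $n\ge d+2$ independent $N_d(0,\Lambda)$ vectors with $\Lambda$ unrestricted, so that $k=d(d+1)/2$. For the rule of Efron and Morris (1972), the weighted regret in (10) equals $d(d+1)=2k$.

These classical calculations depend on chi-square and Wishart distributions. Theorem 3.1 shows that the values $2$ and $d(d+1)$ remain upper bounds, for $\delta^U$, when the units have arbitrary unequal sampling covariances and the loss is standardized by them. Likewise, a two-way layout with random row, column and interaction effects and unit error variance has total regret at most $6$ over the observations, for any pattern of cell counts.

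**Example 4.2:** *Fixed effects and unknown error variance.* Let $Y=F\beta+\eta+e$, with $\beta$ unknown and with independent $\eta\sim N(0,\Sigma_\tau)$ and $e\sim N(0,I)$. We wish to predict $F\beta+\eta$.

Let the columns of $A$ be an orthonormal basis for the orthogonal complement of the range of $F$. Then $X=A'Y$ follows (1) with matrices $A'\Sigma_\tau A$. Write its uniform rule as $x-u(x)$. The best linear unbiased predictor for known $\tau$ is

$$Y-A(I+A'\Sigma_\tau A)^{-1}X.$$

Its error $e-E(e\mid X)$ has mean zero and is independent of $X$. By (10), the total mean squared error of $Y-Au(X)$ exceeds that of this predictor by at most $2k$.

Now suppose that $X\mid\theta\sim N_p(\theta,\sigma^2I)$ in (1), with $\sigma^2$ unknown, and that an independent $S\sim\sigma^2\chi^2_\nu$ is available. The matrix $V=\sigma^2I+\Sigma_\tau$ is affine in $k+1$ parameters. Put $\xi=V^{-1}X$. On a compact convex parameter set, (5) and the identity $E\operatorname{div}w=E\,\xi'w$ give

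$$E\|u(X)-\xi\|_V^2\le2(k+1).$$

Exhaust the interior of $(0,\infty)\times T$ by such sets. The resulting functions $u$ are bounded in $L^2$ on each ball, so a subsequence converges weakly on every ball. The limit $u$ satisfies the same bound at interior parameter values by lower semicontinuity, and at the remaining values by Fatou's lemma.

Since $ES=\nu\sigma^2$ and $ES^2=\nu(\nu+2)\sigma^4$, the regret of $X-Su(X)/(\nu+2)$ relative to the Bayes rule $X-\sigma^2\xi$ is

$$\sigma^4\Big\{\frac{\nu}{\nu+2}E\|u-\xi\|^2+\frac2{\nu+2}E\|\xi\|^2\Big\}\le2\sigma^2\Big(k+1+\frac p{\nu+2}\Big).$$

Here we used $V\succeq\sigma^2I$.

**Example 4.3:** *Convexity is needed.* Let $p$ be large, $v=\log p$, and $\Sigma^{(j)}=(v-1)e_je_j'$, where $e_j$ is the $j$th coordinate vector. Choose the index $J$ uniformly. The $j$th coordinate of the Bayes rule is $(1-1/v)P(J=j\mid x)\,x_j$. Moreover, $P(J=j\mid x)\le1/2$ whenever $|x_i|\ge|x_j|$ for some $i\ne j$.

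Restricting to the event $X_J^2\le v\le\max_{i\ne J}X_i^2$, we find that every rule has average regret at least

$$\tfrac14(1-1/v)^2\;v\,E\{Z_1^2\mathbf 1(Z_1^2\le1)\}\;P\Big(\max_{2\le i\le p}Z_i^2\ge v\Big)\ \ge\ c\log p. \tag{14}$$

Here the $Z_i$ are independent standard normal variables, the last probability tends to one, and $c>0$ is absolute.

Now consider the two-parameter family

$$\operatorname{diag}\{(\tau_1a^i+\tau_2a^{-i})^{-1}:1\le i\le p\},\qquad \tau_1,\tau_2>0,$$

in which the *inverse* covariance matrix is linear. At $\tau=(a^{-j},a^j)/(2v-2)$, the matrix tends to $\Sigma^{(j)}$ as $a\to\infty$. By dominated convergence, the average regret of the Bayes rule is continuous in the $p$ matrices being mixed. So for large $a$ this family has minimax regret at least $(c/2)\log p$. The bound $2k$ is therefore not a consequence of counting parameters.

**Example 4.4:** *Normality is needed.* The rule $\delta_\tau$ has Bayes risk $b(\Sigma_\tau)$ under every zero mean prior with covariance $\Sigma_\tau$. We show that no single rule can match these risks to within a constant, even for $k=2$ and contaminated normal priors.

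Let $D_1,\dots,D_n$, with $n=2^d$, be the diagonal $d\times d$ sign matrices. Write $\theta=(\alpha,\beta_1,\dots,\beta_n)$ in blocks of length $d$, so that $p=d(n+1)$. Fix $M>1$. Let $N_p(0,C_j)$ be the distribution of

$$\alpha=W_0,\qquad\beta_i=MD_iD_jW_0+\sqrt M\,W_i\quad(1\le i\le n),$$

where $W_0,\dots,W_n$ are independent $N_d(0,I)$. Define the symmetric matrix $\Sigma_\tau$ by the blocks

$$\Sigma_{\alpha\alpha}=(1+1/M)I,\qquad\Sigma_{\alpha\beta_i}=MI,\qquad\Sigma_{\beta_i\beta_i}=(\tau_1a^i+\tau_2a^{-i})I,$$

with $\Sigma_{\beta_i\beta_l}=0$ for $i\ne l$. Let $T=\{\tau:\Sigma_\tau\succeq0\}$. Put $h=M^2+M+1$, and let $\Sigma^{(j)}$ be the matrix at $\tau=\frac h2(a^{-j},a^j)$.

The $(\alpha,\beta_j)$ block of $\Sigma^{(j)}-C_j$ is $\operatorname{diag}(I/M,I)$. Its other diagonal blocks tend to infinity with $a$, and its remaining entries do not depend on $a$. Hence $\Sigma^{(j)}\succ C_j$ for all $j$ when $a$ is large. The prior

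$$\pi_j=(1-1/M)\,N_p(0,C_j)+(1/M)\,N_p\big(0,\,C_j+M(\Sigma^{(j)}-C_j)\big)$$

then has covariance $\Sigma^{(j)}$. Consider the linear rule which estimates each $\beta_i$ by its observation, and $\alpha$ by $1/M$ times the observation of $\beta_j$. Its risk shows that

$$b(\Sigma^{(j)})\le nd+d(2/M+2/M^2).$$

On the other hand, draw $J$ uniformly and $\theta$ from $N_p(0,C_J)$, and reveal $\gamma=D_J\alpha$ to the statistician. Given $\gamma$, the $\beta_i$ are independent $N_d(MD_i\gamma,MI)$ and are independent of $\alpha$. The coordinates of $\alpha$ have known absolute values and independent uniform signs.

The Bayes risk is therefore $ndM/(M+1)+c_0d$. Here $c_0>0$ is the Bayes risk for one $N(0,1)$ variable, observed in unit noise, whose absolute value is known. For every rule $\delta$ we conclude that

$$\max_jr(\pi_j,\delta)\ge(1-1/M)\{ndM/(M+1)+c_0d\}.$$

Taking $M$ large and using $\log p\le2d$, we obtain

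$$\inf_\delta\max_j\{r(\pi_j,\delta)-b(\Sigma^{(j)})\}\ge c_0d/2\ge(c_0/4)\log p .$$

In particular, no rule can satisfy in all models an unweighted version of Remark 3.4 with a remainder depending only on $k$.

## 5 Generalization

Often there are many candidate components, of which few are active, or there are several competing covariance structures. The set of possible matrices is then a union of convex sets, and its convex hull may have a very large dimension. We show that the regret still depends only on the dimension of the correct piece and on the cost of naming that piece.

Let $X\mid\theta\sim N_p(\theta,I)$. Let $K_1,\dots,K_M$ be nonempty convex sets of nonnegative definite matrices, of dimensions $k_1,\dots,k_M$. Choose numbers $L_j$ with $\sum_je^{-L_j}\le1$, and put $\omega_j=k_j+1+L_j$.

**Theorem 5.1:** *There is a rule $\hat\delta$ such that, for every $j$ and every $\Sigma\in K_j$,*

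$$E_\Sigma\exp\{\|\hat\delta-\delta_\Sigma\|^2/512\}\le e^{2\omega_j},\qquad\operatorname{Reg}(\Sigma,\hat\delta)\le1024\,\omega_j. \tag{15}$$

*Moreover, for every nonnegative definite $\Sigma_*$, with $\|\cdot\|_F$ the Frobenius norm,*

$$\operatorname{Reg}(\Sigma_*,\hat\delta)\le\min_j\Big\{2048\,\omega_j+514\inf_{\Sigma\in K_j}\|\Sigma_*-\Sigma\|_F^2\Big\}. \tag{16}$$

We have not optimized these constants, and we make no claim about the cost of computing $\hat\delta$.

The proof needs an exponential bound for a single convex set. For this we use the square root of the likelihood, as in Walker and Hjort (2001). We also shrink the convex set toward the true point, as in Blum and Kalai (1999).

**Lemma 5.1** *For every convex set $K$ of nonnegative definite matrices, of dimension $k$, there is a continuous rule $\delta^K$ with*

$$E_\Sigma\exp\{\|\delta^K-\delta_\Sigma\|^2/64\}\le2^k\qquad\text{for all }\Sigma\in K. \tag{17}$$

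**Proof:** The case $k=0$ is trivial. Suppose first that $K$ is compact. Integrals in $V$ below are over $I+K$, with respect to $k$-dimensional Lebesgue measure. Put

$$\delta^K(x)=x-\frac{\int V^{-1}x\,\phi_V(x)^{1/2}\,dV}{\int\phi_V(x)^{1/2}\,dV}.$$

Fix $\Sigma\in K$, write $E=E_\Sigma$ and $V_0=I+\Sigma$, and define

$$\ell_V=\phi_V/\phi_{V_0},\qquad D_V(x)=\|(V^{-1}-V_0^{-1})x\|^2,\qquad a(V)=E\,\ell_V^{1/2}e^{D_V/32}.$$

With $\tilde V=(3V_0+V)/4$, we claim that

$$a(V)\,E\,\ell_{\tilde V}^{-1/2}\le1. \tag{18}$$

Let $\lambda_1,\dots,\lambda_p>0$ be the eigenvalues of $V_0^{-1}V$. Put $d_i=(\lambda_i-1)/(\lambda_i+1)$ and $P=(V^{-1}+V_0^{-1})/2$. Then

$$(\phi_V\phi_{V_0})^{1/2}=\phi_{P^{-1}}\prod_i(1-d_i^2)^{1/4}.$$

Since $P\preceq I$, we have $D_V(x)\le\|P^{-1/2}(V^{-1}-V_0^{-1})x\|^2$. Under $\phi_{P^{-1}}$, the last quantity is distributed as $4\sum d_i^2Z_i^2$. Therefore

$$a(V)^4\le\prod_i\frac{1-d_i^2}{(1-d_i^2/4)^2}\le\prod_i\frac{1-d_i^2}{1-d_i^2/2}=\prod_i\Big\{1+\frac{(\lambda_i-1)^2}{8\lambda_i}\Big\}^{-1}.$$

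The eigenvalues of $V_0^{-1}\tilde V$ are $y_i=(3+\lambda_i)/4>3/4$. A normal integral gives

$$\big(E\,\ell_{\tilde V}^{-1/2}\big)^4=\prod_i\frac{4y_i^3}{(3y_i-1)^2}=\prod_i\Big\{1+\frac{(\lambda_i-1)^2(\lambda_i+2)}{(3\lambda_i+5)^2}\Big\}.$$

Since $8\lambda(\lambda+2)\le(3\lambda+5)^2$ for $\lambda>0$, (18) follows.

Now put

$$A=\int\ell_V^{1/2}e^{D_V/32}\,dV,\qquad B=\int\ell_V^{1/2}\,dV,\qquad\bar a=EA=\int a(V)\,dV .$$

Jensen's inequality gives $\exp\{\|\delta^K-\delta_\Sigma\|^2/32\}\le A/B$. The map $V\mapsto\tilde V$ sends $I+K$ into itself, so $B\ge4^{-k}\int\ell_{\tilde V}^{1/2}dV$. By the Cauchy–Schwarz inequality,

$$\bar a^2\le\int\ell_{\tilde V}^{1/2}dV\int a(V)^2\ell_{\tilde V}^{-1/2}dV\le4^kB\int a(V)^2\ell_{\tilde V}^{-1/2}dV .$$

Divide by $B$, take expectations and use (18). The result is $E(1/B)\le4^k/\bar a$. Hence

$$E\{(A/B)^{1/2}\}\le\{EA\cdot E(1/B)\}^{1/2}\le2^k,$$

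which proves (17).

For general $K$, exhaust its relative interior by compact convex sets. The bounds (8) hold for the present rules as well, so we can take a locally uniform limit along a subsequence. Fatou's lemma gives (17) in the relative interior. A second application gives it on all of $K$. □

**Proof of Theorem 5.1:** **(a) Construction of the rule**

We compare rules attached to pairs of models, in the manner of Goldenshluger and Lepski (2011). Let $\delta_{il}=\delta_{li}$ be the rule of Lemma 5.1 for the convex hull of $K_i\cup K_l$. This hull has dimension at most $k_i+k_l+1$. Put $c_i=8\sqrt{\omega_i}$ and

$$F(y,i)=c_i+\max_l\{\|y-\delta_{il}(X)\|-c_l\},\qquad y\in\mathbb R^p .$$

For each $i$, this function is convex and continuous in $y$ and tends to infinity with $\|y\|$. Let $(\hat\delta,\hat\imath)$ minimize it. For a measurable choice, take the smallest optimal index and then the minimizer of smallest norm.

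**(b) Proof of (15)**

Let $\Sigma\in K_j$. Then $\Sigma$ belongs to the hull of $K_i\cup K_j$ for *every* $i$. Define

$$Y=\log\Big(1+\sum_ie^{-\omega_i}\exp\{\|\delta_{ij}-\delta_\Sigma\|^2/64\}\Big)\ge0 .$$

By (17),

$$E_\Sigma e^Y\le1+2^{k_j}\sum_ie^{-\omega_i}2^{k_i+1}\le1+2^{k_j}\le e^{\omega_j}.$$

The definition of $Y$ also gives

$$\|\delta_{ij}-\delta_\Sigma\|\le c_i+8\sqrt Y\qquad\text{for all }i. \tag{19}$$

Thus $F(\hat\delta,\hat\imath)\le F(\delta_\Sigma,j)\le c_j+8\sqrt Y$, and so

$$\|\hat\delta-\delta_{\hat\imath j}\|\le2c_j-c_{\hat\imath}+8\sqrt Y .$$

Adding (19) with $i=\hat\imath$, we get $\|\hat\delta-\delta_\Sigma\|\le16(\sqrt{\omega_j}+\sqrt Y)$. Hence $\|\hat\delta-\delta_\Sigma\|^2\le512(\omega_j+Y)$. This proves the first bound in (15). The second follows by Jensen's inequality.

**(c) Proof of (16)**

Take $\Sigma\in K_j$, and put $V=I+\Sigma$ and $V_*=I+\Sigma_*$. Since $V,V_*\succeq I$,

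$$\Delta:=\operatorname{tr}(V^{-1}V_*+V_*^{-1}V-2I)=\|V^{-1/2}(V_*-V)V_*^{-1/2}\|_F^2\le\|\Sigma_*-\Sigma\|_F^2 .$$

The two Kullback–Leibler divergences between $\phi_{V_*}$ and $\phi_V$ add up to $\Delta/2$. The entropy inequality therefore gives $E_{\Sigma_*}f\le\Delta/2+\log E_\Sigma e^f$ for $f\ge0$. With (15), this yields

$$E_{\Sigma_*}\|\hat\delta-\delta_\Sigma\|^2\le1024\,\omega_j+256\,\Delta .$$

Finally,

$$E_{\Sigma_*}\|\delta_\Sigma-\delta_{\Sigma_*}\|^2\le E_{\Sigma_*}\|\delta_\Sigma-\delta_{\Sigma_*}\|_V^2=\Delta.$$

The inequality $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ now gives (16). □

**Example 5.1:** *Sparse variance components.* Let $\Sigma=\sum_{j=1}^q\tau_j\Psi_j$, with $\tau_j\ge0$ and arbitrary $\Psi_j\succeq0$. The number $q$ may exceed $p$. For each nonempty $S\subset\{1,\dots,q\}$, let $K_S$ be the cone generated by $\{\Psi_j:j\in S\}$, and take $L_S=\log\binom q{|S|}+|S|\log2$. By (15), one rule satisfies

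$$\operatorname{Reg}(\Sigma,\hat\delta)\le4096\,s\log(eq/s)$$

whenever at most $s$ of the $\tau_j$ are nonzero, simultaneously for $1\le s\le q$. No incoherence or identifiability condition is needed, and the $\tau_j$ may be of any size.

The order cannot be improved in general. Take $p=q$ and $\Psi_j=e_je_j'$, with $q/s$ large. Use the prior of Example 4.3 independently on $s$ disjoint blocks of $\lfloor q/s\rfloor$ coordinates. The Bayes regrets of the blocks add, so (14) bounds the minimax regret below by $cs\log\lfloor q/s\rfloor$.
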